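# Spiking Nash Equilibrium Seeking in P-Games over Arbitrary Directed Graphs with Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium (NE) seeking by agents that exchange only fixed-weight spikes. The game has box strategy sets and a Lipschitz pseudo-gradient that is a uniform P-function, and either the boxes are bounded or the game is quadratic. Such games need not be monotone, and gradient play can diverge in them. We construct a network of adaptive integrate-and-fire units, sharing a clock, whose normalized spike counts converge to the exact NE on every directed graph and under every bounded transmission delay. Each unit obeys a prescribed minimum inter-spike interval, and no parameter is tuned to the game, the graph or the delay. For any chosen $\alpha\in(0,1)$, the error is $O(t^{-\alpha})$ after $O(t^\alpha)$ spikes. The asymptotic error bound is independent of the delay, and is polynomial in the dimension when the other game constants are fixed. For unconstrained quadratic games with a P-matrix, we combine the network with locally stabilizing regulators designed from data. This removes the acyclic-graph assumption from data-driven spiking $\epsilon$-NE seeking for unknown linear agents.

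## 1 Introduction

In a network game, each agent's cost depends on its own decision and on those of its in-neighbors. Distributed methods for reaching an NE usually assume monotonicity, a potential, or a diagonal-dominance condition [6, 7, 8]. Uniqueness of the NE needs much less. On box strategy sets, it suffices that the pseudo-gradient be a uniform P-function [8, 9]. Parise and Ozdaglar [8] developed this condition for network games, but their convergence results impose further structure.

For dynamical agents, NE seeking can be posed as output regulation [4]. A recent design that closes the loop through measured physical outputs requires strong monotonicity and a small-gain condition [5]. Building on the spiking-control analysis in [2, 3], Wang et al. [1] synthesize local regulators from noisy data and realize them with fixed-weight spikes. They obtain an $\epsilon$-NE for quadratic games on acyclic graphs. They leave open general directed graphs and verifiable firing rules for coupled neurons.

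The first obstacle is feedback around cycles. Any fixed choice of the local linear regulators in [1] is destabilized by some three-agent P-game (Section 5). A P-matrix can be stabilized by widely separated gains [15], but those gains depend on the game.

The second obstacle is that spikes can trigger further spikes. Firing rates are known to solve convex programs when the coupling is a Gram matrix [11, 12], and the coupled units of [1] also have this form. The coupling in a game is nonsymmetric. Moreover, a usable network must limit its firing rates and tolerate late spikes.

This paper overcomes both obstacles. Each unit is driven by the exponential of its own gradient component, so units with nearly maximal gradients do most of the firing, without any comparison between agents. Clipping the exponential would destroy this priority. We instead enforce the rate limit through an adaptation variable, which preserves the descent mechanism and eventually vanishes. The rate limit then turns delays and plant dynamics into bounded input errors.

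Several ingredients have earlier sources. Qualitative links between P-type matrices and motion along the largest residuals underlie Lemke's method [10], the boundedness of Lotka–Volterra systems [13, Ch. 15], and the Skorokhod problem [14]. Paired exponential drives resemble exponentiated gradient [16] and act as a soft Gauss–Southwell rule. We also use the jump-cancelling coordinate of [2], the normal map [17], and an energy-increment argument of the kind used for Szemerédi's regularity lemma.

The contributions are the following.

1. For Lipschitz uniform P-games on boxes that are bounded or carry quadratic costs, we prove exact convergence under rate limits and bounded delays, for arbitrary weights and graphs (Theorem 3.1). We know of no earlier scheme, spiking or analogue, that covers this class using only in-neighbors' decisions and game-independent parameters.
2. We prove a descent estimate for nonlinear P-functions whose constant is polynomial in the dimension at fixed conditioning (Lemma 3.1).
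3. We obtain an $\epsilon$-NE with any prescribed $\epsilon>0$ for Lipschitz $P_0$-games on bounded boxes, including monotone games (Corollary 3.1).
4. Under the local design conditions of [1], we solve its seeking problem on every directed graph for which the game matrix is a P-matrix (Theorem 4.1).

Section 2 describes the game and the network. Sections 3 and 4 treat the network and the dynamical agents, respectively. Section 5 gives an example, and Section 6 concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $[\cdot]_+$ is the componentwise positive part. We write $\log_+=[\log]_+$ and $\mathbf 1$ for the all-one vector. The symbol $\circ$ denotes the componentwise product. A P-matrix has all principal minors positive.

## 2 Problem Formulation and Control Architecture

### 2.1 Network Game and the P-Property

Agent $i\in\{1,\dots,N\}$ chooses $y_i$ in a product $Y_i$ of nonempty closed intervals, possibly unbounded. Its cost $J_i(y_i,y_{\mathcal N_i})$ is continuously differentiable and convex in $y_i$. Here $\mathcal N_i$ is its in-neighbor set in an arbitrary directed graph. Let $Y=\prod_iY_i\subseteq\mathbb R^d$ and $F=\operatorname{col}(\nabla_iJ_i)$. Scalar coordinates are indexed by $p$.

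**Assumption 2.1.** Either $Y$ is bounded or $F$ is affine. There are $L_F,\mu_F>0$ such that $F$ is $L_F$-Lipschitz and
$$
\sum_p\big[(y_p-y_p')(F_p(y)-F_p(y'))\big]_+\ge\mu_F\|y-y'\|^2,\qquad y,y'\in Y. \tag{1}
$$

**Remark 2.1.** Condition (1) is the uniform P-property, with a sum in place of the usual maximum. The two forms are equivalent, and strong monotonicity implies (1) with the same constant. For $F(y)=\widetilde Ry+\widetilde Q$ on $\mathbb R^d$, it holds exactly when $\widetilde R$ is a P-matrix. This is also the exact condition for a unique equilibrium on the nonnegative orthant for every $\widetilde Q$ [10, Sec. 3.3]. The matrices in [1] are block triangular with positive definite diagonal blocks, so they are P-matrices.

Let $\operatorname{proj}$ be the projection onto $Y$. Define the normal map and its rescalings by
$$
G(a)=F(\operatorname{proj}a)+a-\operatorname{proj}a,\qquad G^m(n)=mG(n/m),\quad m>0.
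$$
Put $L=L_F+1$, $\mu=\mu_F/(2\mu_F+L^2)$ and $\kappa=L/\mu\ge1$.

**Lemma 2.1.** Under Assumption 2.1, there is $\beta\ge0$ such that, for all $n,n'\in\mathbb R^d$ and $m,m'>0$,
$$
\|G^m(n)-G^{m'}(n')\|\le L\|n-n'\|+\beta|m-m'|, \tag{2}
$$
$$
\sum_p\big[(n_p-n_p')(G^m_p(n)-G^m_p(n'))\big]_+\ge\mu\|n-n'\|^2. \tag{3}
$$
The game has a unique NE $y^\star$, and
$$
m\|\operatorname{proj}(n/m)-y^\star\|\le\|G^m(n)\|/\mu. \tag{4}
$$

*Proof:* Both $\operatorname{proj}$ and $I-\operatorname{proj}$ act coordinatewise as nondecreasing, nonexpansive maps. Hence $G$, and every $G^m$, is $L$-Lipschitz.

By scaling, it suffices to prove (3) for $m=1$. Let $S$ be its left side. Write $\Delta a,\Delta y,\Delta F,\Delta G$ for the increments of the argument, its projection, $F$ and $G$. If $\Delta y_p\Delta F_p>0$, then $\Delta a_p-\Delta y_p$ is zero or has the same sign as these two factors. Thus $\Delta a_p\Delta G_p\ge\Delta y_p\Delta F_p$, and so $S\ge\mu_F\|\Delta y\|^2$. Also,
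$$
S\ge\langle\Delta a,\Delta G\rangle\ge\|\Delta a\|^2-L\|\Delta a\|\|\Delta y\|\ge\tfrac12\|\Delta a\|^2-\tfrac12L^2\|\Delta y\|^2.
$$
Eliminating $\|\Delta y\|$ gives (3).

Next fix $n$ and let $y(m)=\operatorname{proj}(n/m)$. The vector $my(m)$ is the projection of $n$ onto $mY$. It is Lipschitz in $m$, with a constant determined by the finite endpoints of $Y$. Since $G^m(n)=mF(y(m))+n-my(m)$, this proves (2) for affine $F$. If $Y$ is bounded, then $my'=(my)'-y$ is bounded almost everywhere, uniformly in $n$. The derivative of $mF(y(m))$ has norm at most $\sup_Y\|F\|+L_F\|my'\|$, so (2) follows again.

Finally, (3) gives $\|\Delta G\|\ge\mu\|\Delta a\|$. Hence $G$ is injective with closed range. Its range is open by invariance of domain, so $G$ has exactly one zero $a^\star$. By convexity, the equilibria are the solutions of $y=\operatorname{proj}(y-F(y))$, which are the projections of zeros of $G$. Thus $y^\star=\operatorname{proj}a^\star$, and (4) follows. ∎

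### 2.2 Spiking Network with Adaptation

Fix a weight $\gamma>0$, a rate limit $\rho>0$, an exponent $\alpha\in(0,1)$ and a final scale $\bar m\in[1,\infty]$. The main case is $\bar m=\infty$. The agents share these parameters and the functions
$$
T(t)=(1+t)^\alpha,\qquad b(t)=(1-\alpha)\log(1+t),\qquad m(t)=\min\{T(t),\bar m\}.
$$
Note that $\dot T=\alpha e^{-b}$.

Each coordinate $p$ has two non-leaky integrate-and-fire units $q=(p,\pm)$. With $N_q(t)$ the number of spikes of unit $q$ up to time $t$, its state obeys
$$
\dot v_q=g_q-\dot N_q,\qquad v_q(0)\in[0,1). \tag{5}
$$
The unit fires and resets to zero when $v_q$ reaches one. The net counts and the decisions are
$$
n_p=\gamma(N_{p,+}-N_{p,-}),\qquad r=\operatorname{proj}(n/m). \tag{6}
$$
The input, adaptation and drive of a unit are
$$
\begin{aligned}
\hat z_{p,\pm}&=\mp G_p^{m}(n)+w_{p,\pm},\\
\hat\phi_q(t)&=\sup_{0\le t'\le t}\big[\hat z_q(t')-b(t')-T(t)+T(t')\big]_+,\\
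g_q&=\rho\exp(\hat z_q-\hat\phi_q-b).
\end{aligned} \tag{7}
$$
The measurable, locally bounded signal $w$ represents input errors.

The adaptation decays toward zero at speed $\dot T$ and is raised just enough to keep $g_q\le\rho$. Consecutive spikes of a unit are therefore at least $1/\rho$ apart. The solution is obtained by integrating from event to event, and it is forward complete and Zeno-free.

Agent $i$ can evaluate its components of $G^m(n)$ from its own cost and from the boxes and counts of itself and its in-neighbors. In an unconstrained quadratic game, $G^m(n)=\widetilde Rn+m\widetilde Q$. Each spike then shifts the inputs by a fixed column of $\pm\gamma\widetilde R$.

We say that the network has *spike links with delay bound* $\tau$ if every spike arrives within time $\tau$ and each agent uses the counts received so far. Spikes carry no time stamps and may arrive out of order. At most $\rho\tau+1$ spikes per unit are in transit, so
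$$
\|w\|_\infty\le\gamma L\sqrt d\,(\rho\tau+1). \tag{8}
$$

**Problem 1.** For $\bar m=\infty$, show that $r(t)\to y^\star$ with no condition relating $\gamma,\rho,\alpha$ to the game or the delay, and bound the error and the number of spikes.

## 3 Adaptive Spiking Network: Descent and Guarantees

A P-function can increase the largest residual over short intervals. The first lemma shows that nearly greedy motion decreases it over a longer interval of controlled length. For $\kappa\ge1$, define
$$
k=\lceil\log_2(12\kappa^2)\rceil,\qquad \nu=\frac1{288\kappa^4k^2},\qquad H(d,\kappa)=960\kappa^2d^2(2d)^{1/\nu}.
$$

**Lemma 3.1.** Let $L\ge\mu>0$ and $\ell,D>0$ be arbitrary, and let $\kappa=L/\mu$. Let $x(s)\in\mathbb R^d$ be a measurable family of probability vectors on $[0,\ell]$, and put $X(s)=\int_0^sx$. Suppose that $Z:[0,\ell]\to\mathbb R^d$ and $U=\max_pZ_p$ satisfy

(a) $\|Z(s)-Z(s')\|\le L\|X(s)-X(s')\|$ for $s'\le s$;

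(b) $\langle X(s)-X(s'),[Z(s')-Z(s)]_+\rangle\ge\mu\|X(s)-X(s')\|^2$ for $s'\le s$;

(c) $\langle x,Z\rangle\ge U-D$ almost everywhere.

If $\mu\ell\ge H(d,\kappa)D$, then $\Delta:=U(0)-U(\ell)\ge\mu\ell/(5d)$.

*Proof:* We find an averaging length at which $x$ changes little under refinement, and apply (b) at that length. Extend $x$ by zero and $X,Z,U$ by their endpoint values. Then (a) and (b) hold on $\mathbb R$, and $U$ is $L$-Lipschitz.

*Step 1: choice of scale.* For $0<\lambda<\ell$, set
$$
x^\lambda(s)=\frac{X(s)-X(s-\lambda)}\lambda,\qquad \mathcal E(\lambda)=\int_{\mathbb R}\|x^\lambda\|^2.
$$
The mass $\mathbf 1^\top x^\lambda$ is at most one, equals one on $[\lambda,\ell]$, and has integral $\ell$. Hence $(\ell-\lambda)/d\le\mathcal E(\lambda)\le\ell$. Since $x^{2\lambda}(s)=\frac12(x^\lambda(s)+x^\lambda(s-\lambda))$, the parallelogram identity gives
$$
\|x^\lambda-x^{2\lambda}\|_{L^2}^2=\mathcal E(\lambda)-\mathcal E(2\lambda). \tag{9}
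$$

Let $h_0=\ell/(40\kappa d)$. Choose an integer $j\ge0$ maximizing $(1+\nu)^{-j}\mathcal E(2^{-j}h_0)$. Put $h=2^{-j}h_0$, $h'=2^{-k}h$ and $\mathcal E=\mathcal E(h)$. By maximality,
$$
\mathcal E(2^{-i}h)\le(1+\nu)^i\mathcal E,\qquad i\ge0, \tag{10}
$$
and $2^{j\nu}\le(1+\nu)^j\le\mathcal E/\mathcal E(h_0)\le2d$. With the hypothesis on $\ell$, this gives
$$
\frac{24\kappa dD}\mu\le h\le\frac\ell{40\kappa d},\qquad \mathcal E\ge\frac{39\ell}{40d}. \tag{11}
$$
Using (9), (10), Cauchy–Schwarz and $(1+\nu)^k-1\le2k\nu$, we obtain
$$
\|x^h-x^{h'}\|_{L^2}\le\sqrt{k(\mathcal E(h')-\mathcal E)}\le k\sqrt{2\nu\mathcal E}=\frac{\sqrt{\mathcal E}}{12\kappa^2}. \tag{12}
$$

*Step 2: averaged slack.* Let $\Omega=U\mathbf 1-Z\ge0$ and $I(\lambda)=\int\langle x^\lambda,\Omega\rangle$. As $\lambda\to0$, we have $I(\lambda)\to\int\langle x,\Omega\rangle\le D\ell$ by (c). Moreover,
$$
I(2\lambda)-I(\lambda)=\tfrac12\int\langle x^\lambda(s),\Omega(s+\lambda)-\Omega(s)\rangle\,ds.
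$$
By (a) and Cauchy–Schwarz, the $Z$-part of this integral has magnitude at most $L\lambda\mathcal E(\lambda)$. The function $U(s+\lambda)-U(s)$ has integral $-\lambda\Delta$, is supported in $[-\lambda,\ell]$, and is bounded by $L\lambda$. Its weight $\mathbf 1^\top x^\lambda$ equals one on $[\lambda,\ell]$. Therefore
$$
I(2\lambda)-I(\lambda)\le\tfrac\lambda2\big(L\mathcal E(\lambda)-\Delta+2L\lambda\big).
$$
Sum over $\lambda=2^{-i}h'$, $i\ge1$. By (10) and $\sum_{i\ge1}2^{-i}(1+\nu)^{k+i}\le2$,
$$
I(h')\le D\ell+h'\big(L\mathcal E-\Delta/2+Lh'\big). \tag{13}
$$

*Step 3: pointwise estimate.* Write $u=x^h(s)$, $u'=x^{h'}(s)$, and
$$
\zeta=\frac{Z(s-h)-Z(s)}h,\qquad \theta=\frac{U(s-h)-U(s)}h,\qquad \psi=L\|u\|\|u-u'\|+\frac{\langle u',\Omega(s)\rangle}h.
$$
Conditions (a) and (b) give $\|\zeta\|\le L\|u\|$ and $\langle u,[\zeta]_+\rangle\ge\mu\|u\|^2$. Also $\zeta_p\le\theta+\Omega_p(s)/h$, and hence $[\zeta_p]_+\le[\theta]_++\Omega_p(s)/h$.

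For $s\in[h',\ell]$, the vector $u'$ is a probability vector. Averaging the last two inequalities against it gives
$$
\theta\ge-L\|u\|^2-\psi,\qquad [\theta]_+\ge\mu\|u\|^2-\psi.
$$
If $\theta<0$, the second inequality gives $\mu\|u\|^2\le\psi$, and the first then gives $\theta\ge-(\kappa+1)\psi$. For either sign of $\theta$, it follows that
$$
\theta\ge\mu\|u\|^2-3\kappa\psi,\qquad s\in[h',\ell].
$$
The rest of $[0,\ell+h]$ has measure at most $2h$, and there $\theta\ge\mu\|u\|^2-2L$.

*Step 4: integration.* Since $\int_0^{\ell+h}\theta=\Delta$, (12) yields
$$
\Delta\ge\tfrac34\mu\mathcal E-3\kappa I(h')/h-4Lh.
$$
Put $c=3\kappa2^{-k}\le1/(4\kappa)$. By (13) and (11),
$$
\Big(1-\frac c2\Big)\Delta\ge\frac{\mu\mathcal E}2-\frac{3\kappa D\ell}h-5Lh\ge\Big(\frac{39}{80}-\frac18-\frac18\Big)\frac{\mu\ell}d\ge\frac{\mu\ell}{5d}.
$$
This proves the claim. ∎

We now return to the network and to the constants of Lemma 2.1. Define the auxiliary count
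$$
\bar n_p=n_p+\gamma(v_{p,+}-v_{p,-}).
$$
Its jumps cancel, so $\dot{\bar n}_p=\gamma(g_{p,+}-g_{p,-})$, and $\|\bar n-n\|\le\gamma\sqrt d$. Let $z_{p,\pm}=\mp G_p^m(\bar n)$, and define $\phi_q$ by (7) with $z$ in place of $\hat z$. Set
$$
Z_q=z_q-\phi_q,\qquad V=\max_qZ_q,\qquad e_q=\hat z_q-\hat\phi_q-Z_q.
$$
The functions $z,\phi,Z,V$ are continuous. Using $T\in[1,\infty)$ as time, we have
$$
P_q:=\phi_q+T=\max_{1\le T'\le T}\big([z_q(T')-b(T')]_++T'\big), \tag{14}
$$
and the drive per unit of $T$ is
$$
f_q:=g_q/\dot T=(\rho/\alpha)\exp(Z_q+e_q). \tag{15}
$$

**Lemma 3.2.** Let Assumption 2.1 hold, and suppose that $|e_q|\le\bar e$ for all $q$ and $T\ge T_*$. Take $H=H(d,3d\kappa)$ in general, or $H=H(d,\kappa)$ if $\phi\equiv0$ for $T\ge T_*$. Put
$$
D=2\bar e+\log(2d),\qquad \ell=\frac{7HD}\mu,\qquad V_*=8L\ell+\bar e+\log_+\frac{7H(\beta+1)}{\gamma\rho\mu}.
$$
Then $V\le V_*+4L\ell$ for all sufficiently large $T$.

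*Proof:* For $T\ge T_*$, introduce the activity variable $s$ and the activity shares $x_q$ by
$$
\frac{ds}{dT}=\gamma\sum_qf_q,\qquad x_q=\frac{f_q}{\sum_{q'}f_{q'}}.
$$
Then $d\bar n_p/ds=x_{p,+}-x_{p,-}$. The entropy of $x$ is at most $\log(2d)$, so (15) gives $\sum_qx_q(Z_q+e_q)\ge\max_q(Z_q+e_q)-\log(2d)$. Hence
$$
\sum_qx_qZ_q\ge V-D. \tag{16}
$$

On any interval where $V\ge V_*$, (15) also gives
$$
(\beta+1)\,dT/ds\le D/\ell\le L. \tag{17}
$$
By (2), $|dz_q/ds|+dT/ds\le2L$ there. Since $b$ is nondecreasing, (14) shows that $P_q$ is nondecreasing and $2L$-Lipschitz in $s$. Thus $Z_q=z_q+T-P_q$ and $V$ are $4L$-Lipschitz in $s$.

Consider a window of activity length $\ell$ on which $V\ge V_*$. Label it $s\in[0,\ell]$, with initial values $T_0$ and $m_0$. We claim that $V(\ell)\le V(0)-D$.

For each $p$, choose $q(p)=(p,\sigma_p)$ so that $Z_{q(p)}(0)\ge Z_{\bar q(p)}(0)$, where $\bar q(p)$ is the opposite unit. The two values have a nonpositive sum, so $Z_{\bar q(p)}(0)\le0$. Throughout the window,
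$$
Z_{\bar q(p)}\le4L\ell\le V-4L\ell,\qquad Z_{q(p)}\ge Z_{\bar q(p)}-8L\ell.
$$
Therefore $V=\max_pZ_{q(p)}$, and (16) gives $\sum_px_{\bar q(p)}\le D/(4L\ell)$.

Let $\tilde x_p=x_{p,+}+x_{p,-}$ and $X(s)=\int_0^s\tilde x$. The preceding bounds imply
$$
\|\bar n(s)-\bar n(0)-\sigma\circ X(s)\|\le\frac D{2L},\qquad \sum_p\tilde x_pZ_{q(p)}\ge V-3D. \tag{18}
$$
Define
$$
\tilde Z_p(s)=-\sigma_pG_p^{m_0}\big(\bar n(0)+\sigma\circ X(s)\big)-\pi_p(s),
$$
where $\pi_p=P_{q(p)}-T_0$ in the general case and $\pi_p=0$ in the case $\phi\equiv0$. By (2), (17) and (18),
$$
|\tilde Z_p-Z_{q(p)}|\le D/2+(\beta+1)(T-T_0)\le2D,
$$
and the difference vanishes at $s=0$.

We check Lemma 3.1 for $(\tilde x,\tilde Z)$. Condition (c) holds with $7D$, by (18) and the last display. Condition (b) follows from (3), because a nondecreasing $\pi$ can only increase $\tilde Z(s')-\tilde Z(s)$. Condition (a) holds with $L$ when $\pi=0$. In general it holds with $3dL$, since
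$$
\|\pi(s)-\pi(s')\|\le2L\sqrt d\,|s-s'|\le2dL\|X(s)-X(s')\|.
$$
Hence $V(\ell)\le V(0)-\mu\ell/(5d)+2D\le V(0)-D$, as claimed.

If $V\ge V_*$ for all $T\ge T_*$, then $s\to\infty$ by (17), and repeated use of the claim gives a contradiction. So $V<V_*$ at some time. At any later time with $V>V_*$, go back to the last time at which $V=V_*$. Divide the intervening activity into full windows and one remainder. The full windows decrease $V$, and the remainder adds at most $4L\ell$. ∎

The main result applies this lemma twice. The first application shows that adaptation stops, and the second gives the final error bound.

**Theorem 3.1.** Let Assumption 2.1 hold on an arbitrary directed graph. Consider (5)–(7) with any $\gamma,\rho>0$, $\alpha\in(0,1)$, $\bar m\in[1,\infty]$ and $v(0)\in[0,1)^{2d}$. Suppose that $w$ is bounded along the solution, and let $\delta=\limsup_{t\to\infty}\|w(t)\|_\infty$.

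(i) Each unit has inter-spike intervals of at least $1/\rho$. The network emits $O(t^\alpha)$ spikes by time $t$, and the adaptation vanishes after a finite time.

(ii) There is an absolute constant $c_0$ such that
$$
\limsup_{t\to\infty}m(t)\|r(t)-y^\star\|\le\frac{\sqrt d}\mu\Big[(2d)^{c_0\kappa^5}(1+\delta+\gamma L)+\log_+\frac{\beta+1}{\gamma\rho\mu}\Big]. \tag{19}
$$
In particular, $\|r(t)-y^\star\|=O(t^{-\alpha})$ if $\bar m=\infty$.

(iii) For spike links with any finite delay bound, $w$ is bounded and $\delta\le\gamma L\sqrt d$.

*Proof:* The inter-spike bound follows from $g_q\le\rho$. Let $\delta_0=\sup_t\|w\|_\infty+\gamma L\sqrt d$. Then $|\hat z_q-z_q|\le\delta_0$, so $|\hat\phi_q-\phi_q|\le\delta_0$ and $|e_q|\le2\delta_0$. Lemma 3.2 and continuity show that $V$ is bounded above. By (15), $g_q=O(\dot T)$, and hence $N_q=O(T)$.

Since $b\to\infty$, there is $T_1$ such that $Z_q<b$ for all $q$ and $T\ge T_1$. We claim that
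$$
P_q(T)=\max\{P_q(T_1),T\},\qquad T\ge T_1.
$$
If the left side were larger, the maximum in (14) would be attained at some $T'\in(T_1,T]$ with $z_q(T')>b(T')$. At that time $\phi_q=z_q-b$, so $Z_q=b$, a contradiction.

Thus $\phi\equiv0$ eventually. From then on $V=\|G^m(\bar n)\|_\infty$, so $z$ and $\hat z$ are bounded. Since $b\to\infty$ and $T\to\infty$, (7) shows that $\hat\phi\equiv0$ eventually as well. This proves (i).

For large $T$ we now have $|e_q|\le\bar e:=1+\delta+\gamma L\sqrt d$. Lemma 3.2 with $H=H(d,\kappa)$ gives
$$
\limsup_{t\to\infty}\|G^m(n)\|_\infty\le84\kappa H\big(2\bar e+\log(2d)\big)+2\bar e+\log_+\frac{7H(\beta+1)}{\gamma\rho\mu}.
$$
Since $1/\nu=O(\kappa^5)$, this bound and (4) prove (19).

For spike links, $w$ is bounded by (8). We have shown that $g_q\to0$, so eventually at most one spike per unit is in transit. Every received net count is then within $\gamma$ of its true value, which proves (iii). ∎

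**Remark 3.1.** For $\bar m=\infty$, both orders in $t$ are sharp for the decoder (6). Suppose that $y_p^\star\ne0$ lies in the interior of its interval. Convergence requires $|n_p|\sim T|y_p^\star|$, and the error is at least $\gamma/(2T)$ at all large times with $Ty_p^\star\in\gamma(\mathbb Z+\frac12)$. The polynomial dependence on $d$ concerns only (19). We do not claim it for the transient or for the constant in the spike count.

A regularization extends the result to games that may have many equilibria. Recall that $F$ is a *$P_0$-function* if, for all $y\ne y'$, some $p$ satisfies $y_p\ne y_p'$ and $(y_p-y_p')(F_p(y)-F_p(y'))\ge0$. Every monotone map has this property. A profile is an $\epsilon$-NE if no agent can lower its cost by more than $\epsilon$ unilaterally.

**Corollary 3.1.** Let $Y$ be bounded, and let $F$ be a Lipschitz $P_0$-function. Given $\epsilon>0$, choose $\lambda>0$ with $\lambda\max_i\max_{y_i\in Y_i}\|y_i\|^2<2\epsilon$. Run the network for $F+\lambda I$, with $\bar m=\infty$ and spike links with bounded delay. Then $r(t)$ converges, and it is an $\epsilon$-NE of the original game for all large $t$.

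*Proof:* Take $\Delta=y-y'\ne0$. Put $a=\|\Delta\|_\infty$ and $\vartheta=\lambda/(2L_F\sqrt d+2\lambda)$. For some $j\in\{1,\dots,d\}$, no $|\Delta_p|$ lies in $(\vartheta^{j+1}a,\vartheta^ja]$. Let $y''\in Y$ agree with $y$ where $|\Delta_p|>\vartheta^ja$, and with $y'$ elsewhere. Then $y''\ne y'$ and $\|y-y''\|\le\sqrt d\,\vartheta^{j+1}a$.

The $P_0$-property for $y'',y'$ gives a coordinate with $|\Delta_p|>\vartheta^ja$ and $\Delta_p(F_p(y'')-F_p(y'))\ge0$. Therefore
$$
\Delta_p\big(F_p(y)-F_p(y')+\lambda\Delta_p\big)\ge(\lambda-L_F\sqrt d\,\vartheta)\Delta_p^2\ge\tfrac\lambda2\vartheta^{2d}a^2.
$$
So $F+\lambda I$ satisfies Assumption 2.1. By Theorem 3.1, $r$ converges to the NE for the costs $J_i+\frac\lambda2\|y_i\|^2$. At that point, each agent's best improvement in $J_i$ is at most $\frac\lambda2\max_{Y_i}\|y_i\|^2<\epsilon$. Uniform continuity of the costs on $Y$ completes the proof. ∎

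## 4 Dynamical Agents: Local Tracking and Guarantees

We now take the agents and costs of [1]:
$$
\dot x_i=A_ix_i+B_iu_i+W_i\omega_i,\qquad y_i=C_ix_i,\qquad \dot\omega_i=E_i\omega_i,
$$
$$
J_i=y_i^\top R_{ii}y_i+Q_{ii}y_i+\sum_{j\in\mathcal N_i}y_i^\top R_{ij}y_j.
$$
Here $R_{ii}=R_{ii}^\top\succ0$, $Y=\mathbb R^d$, and $G(y)=F(y)=\widetilde Ry+\widetilde Q$. The plant matrices are unknown. The known matrix $E_i$ has no eigenvalue with negative real part.

Let $(\Pi_i,\widehat\Pi_i)$ be a controllable internal model of $\operatorname{blkdiag}(E_i,0)$, with one copy per output. We drive it by the tracking error instead of the pseudo-gradient:
$$
\dot\zeta_i=\Pi_i\zeta_i+2\widehat\Pi_iR_{ii}(y_i-r_i),\qquad \eta_i=\operatorname{col}(x_i,\zeta_i).
$$

**Assumption 4.1.** The matrix $\widetilde R$ is a P-matrix. Each agent has a gain $K_i$ for which
$$
\widetilde A_i=\begin{bmatrix}A_i&0\\2\widehat\Pi_iR_{ii}C_i&\Pi_i\end{bmatrix}+\bar B_iK_i,\qquad \bar B_i=\operatorname{col}(B_i,0),
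$$
is Hurwitz.

The first step of the proof of [1, Theorem 3.1] supplies such a gain from local noisy data, whenever its noise bound holds and its local linear matrix inequality is feasible. That step does not involve the graph.

The actuator is either analogue, with $u_i=K_i\eta_i$, or the non-interacting spiking actuator of [1]. The latter has impulse matrix $M_i$ and diagonal leakage matrix $\Lambda_i$. Its rate-equivalence condition says that, as distributions,
$$
u_i=K_i\eta_i-M_i(\dot\xi_i+\Lambda_i\xi_i),\qquad 0\le\xi_i\le\mathbf 1, \tag{20}
$$
where $\xi_i$ contains the neuronal states divided by their thresholds. Setting $M_i=0$ in (20) represents the analogue case.

Besides spike links, we allow *output links*, which are the information structure of [1]. Agent $i$ then uses $\hat z_{p,\pm}=\mp mF_p(\hat y^i)$. The entries of $\hat y^i(t)$ are the physical outputs it needs, measured at times in $[[t-\tau]_+,t]$.

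**Theorem 4.1.** Let Assumption 4.1 hold. For every directed graph, finite delay bound, initial state, $\gamma,\rho>0$ and $\alpha\in(0,1)$, the closed loop is forward complete and Zeno-free. Moreover:

(i) With spike links and $\bar m=\infty$,
$$
\limsup_{t\to\infty}\|y_i(t)-y_i^\star\|\le c_i\|M_i\|,
$$
where $c_i$ depends only on agent $i$'s local closed loop and on $\Lambda_i$.

(ii) With analogue actuators, $\bar m=\infty$ and either type of link, $\|y(t)-y^\star\|=O(t^{-\alpha})$.

(iii) With spiking actuators, output links and $\bar m<\infty$,
$$
\limsup_{t\to\infty}\|y(t)-y^\star\|\le c\Big(\frac1{\bar m}+\sum_i\|M_i\|\Big),
$$
where $c$ is independent of $\bar m$, the $M_i$ and the initial state.

*Proof:* We first bound the tracking error using only the rate limit. Let $\bar r=\bar n/m$. We have
$$
\|\dot{\bar n}\|\le\gamma\rho\sqrt d,\qquad \|\bar n\|\le\gamma\sqrt d(1+\rho t),\qquad 0\le\dot m/m\le1/(1+t).
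$$
Whatever the inputs of the units are, it follows that
$$
\|\bar r-r\|+\|\dot{\bar r}\|\le2\gamma\sqrt d(1+\rho)/m \tag{21}
$$
almost everywhere.

Put $\bar C_i=[C_i\ \ 0]$ and $\Xi_i=\operatorname{col}(0,2\widehat\Pi_iR_{ii})$. Apply the internal model principle [18, Ch. 1] to the disturbance and a constant reference. Since $\widetilde A_i$ is Hurwitz, it gives matrices $\Sigma_i,\Gamma_i$ with
$$
\Sigma_iE_i=\widetilde A_i\Sigma_i+\operatorname{col}(W_i,0),\qquad \widetilde A_i\Gamma_i=\Xi_i,\qquad \bar C_i\Sigma_i=0,\qquad \bar C_i\Gamma_i=I.
$$
By (20), the coordinate $\chi_i=\eta_i+\bar B_iM_i\xi_i-\Sigma_i\omega_i-\Gamma_i\bar r_i$ is continuous and satisfies
$$
\dot\chi_i=\widetilde A_i\chi_i+\Xi_i(\bar r_i-r_i)-\Gamma_i\dot{\bar r}_i-(\widetilde A_i\bar B_iM_i+\bar B_iM_i\Lambda_i)\xi_i,
$$
$$
y_i-r_i=\bar C_i(\chi_i-\bar B_iM_i\xi_i)+\bar r_i-r_i.
$$
Thus $\eta_i$ is bounded on bounded intervals. The actuator drives are then bounded there, so the actuators fire finitely often [1, Lemma 3.1]. This proves forward completeness and excludes Zeno behavior.

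For $t'\le t$, we have $m(t)/m(t')\le1+t-t'$. Variation of constants and (21) therefore give
$$
\|y_i(t)-r_i(t)\|\le c_i\|M_i\|+c_i'/m(t)+o_i(t). \tag{22}
$$
Here $o_i$ decays exponentially, $c_i$ is local as stated, and $c_i'$ is independent of $\bar m$, $M_i$ and the initial state. For spike links, (22) and Theorem 3.1 prove (i) and (ii).

For output links, $|w_{p,\pm}|=m|F_p(\hat y^i)-F_p(r)|$. By (21), $r$ changes by $O(1/m)$ over one delay interval. With analogue actuators, (22) thus makes $w$ bounded, and Theorem 3.1 proves (ii).

With spiking actuators and $\bar m<\infty$, the same estimates make $w$ bounded, with
$$
\delta\le c'\Big(1+\bar m\sum_i\|M_i\|\Big).
$$
The constant $c'$ is independent of $\bar m$, the $M_i$ and the initial state. Substituting into (19), dividing by $\bar m$ and adding (22) proves (iii). ∎

**Remark 4.1.** Completing the square, as in [1], bounds every unilateral improvement by $\|\widetilde R(y-y^\star)\|^2/(4\min_i\lambda_{\min}(R_{ii}))$. Each part of Theorem 4.1 therefore yields an eventual $\epsilon$-NE. In part (i), actuator ripple stays local and is not amplified along the graph. No small-gain condition appears, because (21) holds before any stability property of the network is known.

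## 5 Analytical Study: A Directed Ring

Consider three scalar decisions with
$$
J_i=\tfrac12y_i^2+Q_{ii}y_i+c\,y_iy_{i+1},\qquad c>0,
$$
where indices are taken modulo three. Every proper principal minor of $\widetilde R$ equals one, and $\det\widetilde R=1+c^3$. The game is therefore a P-game for every $c>0$.

Two eigenvalues of $\widetilde R$ have real part $1-c/2$. For $c>2$, the game is not monotone in any inner product. Gradient play $\dot y=-F(y)$, which here coincides with continuous best response, is unstable.

The analogue design of [1] also fails for large $c$, whichever stabilizing local gains are fixed. Let $\mathcal T_i(s)$ be agent $i$'s transfer function from reference to output. It is strictly proper, independent of $c$, and satisfies $\mathcal T_i(0)=1$. Feeding the pseudo-gradient to the internal model amounts to using the reference $-cy_{i+1}-Q_{ii}$. The roots of
$$
1+c^3\mathcal T_1(s)\mathcal T_2(s)\mathcal T_3(s)=0
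$$
are then closed-loop poles. The product has relative degree at least three. As $c\to\infty$, at least three roots diverge along equally spaced directions, so one enters the open right half-plane.

In contrast, Theorem 4.1 applies for every $c>0$ and every bounded delay, with the same local gains and the same parameters for the six decision units.

## 6 Conclusions

Two adaptive integrate-and-fire units per coordinate suffice to find the exact NE of every Lipschitz uniform P-game on a box, provided that the box is bounded or the game is quadratic. The result holds on every directed graph, under bounded delays and a prescribed rate limit, without tuning. Combined with local data-designed regulators, it extends spiking $\epsilon$-NE seeking from acyclic graphs to all quadratic P-games. It remains open to bound the transient polynomially, to remove the shared clock, and to compute the local actuator constants from data.

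## References

[1] L. Wang, W. Xiao, Y. Wei, B. Xin, K. You, G. Wang. Data-driven spiking control for distributed ε-Nash equilibrium seeking. arXiv:2609.13663, 2026.

[2] L. Eilers, J. Stapmanns, C. Dias, J.-P. Pfister. On the stability of event-based control with neuronal dynamics. arXiv:2511.18015, 2025.

[3] E. Petri, K. Scheres, E. Steur, W. P. M. H. Heemels. Emulation-based neuromorphic control for the stabilization of LTI systems. arXiv:2511.11875, 2025.

[4] M. Guo, C. De Persis. Linear quadratic network games with dynamic players: Stabilization and output convergence to Nash equilibrium. *Automatica*, 2021.

[5] L. Wen, Z. Ren, G. Zeng, L. Wang, A.-G. Wu. Nash equilibrium seeking without agent communications. arXiv:2612.18109, 2026.

[6] D. Gadjov, L. Pavel. A passivity-based approach to Nash equilibrium seeking over networks. *IEEE Trans. Automatic Control*, 2019.

[7] G. Scutari, F. Facchinei, J.-S. Pang, D. Palomar. Real and complex monotone communication games. *IEEE Trans. Information Theory*, 2014.

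[8] F. Parise, A. Ozdaglar. A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. *Games and Economic Behavior*, 2019.

[9] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[10] R. Cottle, J.-S. Pang, R. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[11] D. Barrett, S. Denève, C. Machens. Firing rate predictions in optimal balanced networks. *NIPS*, 2013.

[12] C.-N. Chou, K.-M. Chung, C.-J. Lu. On the algorithmic power of spiking neural networks. arXiv:1803.10375, 2018.

[13] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[14] A. Bernard, A. El Kharroubi. Régulations déterministes et stochastiques dans le premier «orthant» de $\mathbb R^n$. *Stochastics and Stochastics Reports*, 1991.

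[15] M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philosophical Society*, 1958.

[16] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[17] S. M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.

[18] J. Huang. *Nonlinear Output Regulation: Theory and Applications*. SIAM, 2004.
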